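# Exact Conditions for the Central Limit Theorem and the Law of the Iterated Logarithm for Pregaussian Lipschitz Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Given an infinite compact metric space $T$ and a bound on the tail of a random Lipschitz constant, we find a necessary and sufficient condition for all pregaussian processes on $T$ obeying this bound to satisfy the CLT. If all weak-$L_2$ constants are allowed, the condition is that $T$ carry a majorizing measure. For $L_2$ constants it is square integrability of the quantization errors of every measure on $T$, and for bounded constants it is metric entropy $O(\varepsilon^{-2})$. For weak-$L_2$ tail bounds we also settle the bounded LIL, under its necessary moment condition.

## 1. Introduction

Let $(T,\rho)$ be an infinite compact metric space and let $X$ be a $C(T)$-valued random variable with $EX(t)=0$ and $EX^2(t)<\infty$ for all $t$. Let $S_n$ be the sum of $n$ independent copies of $X$. We write $X\in\mathrm{CLT}$ if $S_n/\sqrt n$ converges in law, and $X\in\mathrm{BLIL}$ (CLIL) if $S_n/\sqrt{n\ln\ln n}$ is a.s. bounded (relatively compact). We call $X$ *pregaussian* if a centered Gaussian $C(T)$-valued variable $G_X$ has the same covariance. This is necessary for the CLT but not sufficient, even for bounded $X$ (Ledoux and Talagrand 1991, Chap. 10).

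Jain and Marcus (1975) proved the CLT when the Lipschitz constant $\operatorname{Lip}X$ is in $L_2$ and $\int_0\sqrt{H(\varepsilon)}\,d\varepsilon<\infty$, where $H$ is the metric entropy of $T$. Heinkel (1977) replaced entropy by a majorizing measure condition. The strongest result of this kind known to us is Corollary 4.5 of Andersen, Giné, Ossiander and Zinn (1988), hereafter AGOZ; see also Ledoux and Talagrand (1991, Sect. 14.1). It gives the CLT for *pregaussian* $X$ when $\operatorname{Lip}X$ is in weak-$L_2$ and $\rho$ is dominated by the distance of a Gaussian process with bounded, uniformly continuous paths.

In the earlier theorems the condition on $\rho$ has to produce the Gaussian limit. In AGOZ that limit is assumed to exist, so it is no longer clear why $\rho$ should be related to a Gaussian process at all. We determine what is really required of $\rho$, on every space and for every tail of the Lipschitz constant. (Hahn (1977) answered a question of the same type for mean square increments on $[0,1]$.)

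Let $M\ge0$ be a finite random variable, not a.s. zero, with decreasing rearrangement $M^*(u)=\inf\{y\ge0:\Pr\{M>y\}\le u\}$. Let $\mathscr L(T,M)$ consist of the pregaussian $X$ such that
$$\Pr\{\operatorname{Lip}X>y\}\le\Pr\{M>y\}\quad\text{for all }y .$$
The quantization error of a probability measure $\nu$ on $T$ is
$$e_\nu(x)=\inf\Big\{\int\rho(t,C)\,d\nu(t):\ C\subset T,\ 1\le \#C\le2^x\Big\},\qquad x\ge0 .$$
Put
$$Q_n(\nu)=\sqrt n\int_0^1M^*(u)\,e_\nu(nu)\,du,\qquad Q_n=\sup_\nu Q_n(\nu).\tag{1.1}$$

Our main result, Theorem 5.1, is that *every $X\in\mathscr L(T,M)$ satisfies the CLT if and only if $\sup_nQ_n(\nu)<\infty$ for every $\nu$.* Consequently the CLT holds for all pregaussian $X$ with $\operatorname{Lip}X$ in the Lorentz space $L_{2,q}$ exactly when every $e_\nu$ belongs to $L_{2,q'}(0,\infty)$, where $1/q+1/q'=1$. Three cases stand out.

- For weak-$L_2$ constants, $T$ must carry a majorizing measure, and this suffices. So the dominating Gaussian process in the AGOZ corollary need only be bounded, and no further weakening is possible on any space.
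- For $L_2$ constants the condition is $\int_0^\infty e_\nu^2<\infty$ for all $\nu$. In particular, for pregaussian $X$ the Jain–Marcus integral can be replaced by $\int_0\varepsilon H(\varepsilon)\,d\varepsilon$.
- For constants in $L_{2,1}$, in $L_p$ with $p>2$, or in $L_\infty$, the condition is $H(\varepsilon)=O(\varepsilon^{-2})$.

For $M$ in weak-$L_2$ the same quantity decides the BLIL. It holds for all $X\in\mathscr L(T,M)$ with the necessary moment if and only if $Q_n=O(\sqrt{\ln\ln n\,\ln\ln\ln n})$ (Theorem 6.1).

Sufficiency is proved by chaining with truncated links, as in Ossiander (1987) and AGOZ. We truncate according to the quantile of the Lipschitz constant and use majorizing measures adapted to a sample size $An$, with $A$ large. This makes the remainder small. The links become larger, and the loss is recovered from the logarithmic factor in Bennett's inequality. For necessity we encode words over a large alphabet as points of $T$, using the ultrametric skeleton theorem of Mendel and Naor (2013). Each observation then rewards one letter. A large alphabet makes the Gaussian process small, but the sample can still spell out a word that collects a fixed share of the rewards.

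Section 2 contains preliminaries, Sect. 3 the upper bound and Sect. 4 the construction. The CLT and the LIL follow in Sects. 5 and 6.

As to notation, $\log$ is to base 2, $\mathrm Lx=1\vee\ln x$, and $\mathrm{LL}$, $\mathrm{LLL}$ are the iterates of $\mathrm L$. Balls $B(t,r)$ are closed, and $H(\varepsilon)$ is the logarithm of the least number of $\varepsilon$-balls covering $T$. The letter $K$ denotes universal constants that may change from line to line. For nonincreasing $f\geq0$, $\|f\|_{2,q}$ is the norm of $x^{1/2}f(x)$ in $L_q(dx/x)$, and $\|M\|_{2,q}=\|M^*\|_{2,q}$. Weak-$L_2$ is $L_{2,\infty}$. After rescaling we assume $\operatorname{diam}T=1$.

## 2. Preliminaries

### (a) Majorizing Measures and Quantization

A probability measure $\mu$ on $T$ is *majorizing* if $\sup_t\int_0^1\sqrt{\log(1/\mu(B(t,r)))}\,dr<\infty$. We need a version that depends on $M$ and $n$. Assume $EM<\infty$ and put
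$$\psi_n(x)=\sqrt n\int_0^{x/n}M^*(u)\,du,\qquad r_\mu(t,x)=\min\{r\ge0:\mu(B(t,r))\ge2^{-x}\}.$$
The function $\psi_n$ is concave, nondecreasing and constant for $x\ge n$. The radius $r_\mu(t,x)$ is 1-Lipschitz in $t$ and nonincreasing in $x$. Define
$$I_n(\mu,t)=\int_0^\infty\psi_n\Big(\log\frac1{\mu(B(t,r))}\Big)dr=\int_0^\infty r_\mu(t,x)\,d\psi_n(x),\qquad \Gamma_n=\inf_\mu\sup_tI_n(\mu,t).\tag{2.1}$$
The two integrals agree by Fubini's theorem. Note also that $Q_n(\nu)=\int e_\nu\,d\psi_n$. If $EM=\infty$ we set $\Gamma_n=\infty$.

Take two points at distance 1. For any $\mu$, one of the open balls of radius $1/2$ about them has mass at most $1/2$. The uniform measure $\nu_0$ on the two points has $e_{\nu_0}(x)\ge1/2$ for $x<1$. Hence
$$\psi_n(1)\le2\Gamma_n,\qquad \psi_n(1)\le2Q_n(\nu_0).\tag{2.2}$$

**2.1. Lemma.** *For every $\mu$ and $x\ge0$ there is $C\subset T$ with $\#C\le2^x$ and $\rho(t,C)\le2r_\mu(t,x)$ for all $t$.*

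*Proof.* Write $r(t)=r_\mu(t,x)$ and fix $\eta>0$. Choose $t_1,t_2,\dots$ successively. The point $t_j$ minimizes $r(t)$, up to $\eta$, among those $t$ for which $B(t,r(t))$ misses the balls $B(t_i,r(t_i))$, $i<j$. These balls are disjoint and have mass at least $2^{-x}$, so the process stops after at most $2^x$ steps. Given $t$, let $j$ be the first index whose ball meets $B(t,r(t))$. Then $r(t_j)\le r(t)+\eta$, so $\rho(t,t_j)\le2r(t)+\eta$. Let $\eta\to0$ and use compactness. □

The next lemma adapts an argument of Bednorz and Ball (see Mendel and Naor 2013, Lemma 3.1).

**2.2. Lemma.** *If $\theta<\Gamma_n$, there is a finitely supported $\nu$ with $I_n(\nu,t)>\theta$ for every $t$ in its support.*

*Proof.* Let $F$ be a finite $\delta$-net, with $\delta\psi_n(n)<\Gamma_n-\theta$. Since $I_n(\mu,\cdot)$ is $\psi_n(n)$-Lipschitz, $\max_{t\in F}I_n(\mu,t)>\theta$ for every $\mu$. The functions $f_t(\mu)=(I_n(\mu,t)-\theta)_+$, $t\in F$, are thus continuous on the simplex of probability measures on $F$ and have positive sum. By Brouwer's theorem, $\mu\mapsto\sum_t f_t(\mu)\delta_t/\sum_t f_t(\mu)$ has a fixed point, which is the required $\nu$. □

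The following comparison is in the spirit of Fernique's (1975) functional and of the rate-distortion integral of Liu (2025), both of which concern the weight $\sqrt x$.

**2.3. Lemma.** $Q_n/2\le\Gamma_n\le12Q_n$.

*Proof.* By Lemma 2.1, $e_\nu(x)\le2\int r_\mu(t,x)\,d\nu(t)$ for all $\mu,\nu$. Integrating against $d\psi_n$ gives the first inequality.

For the second, take $\theta<\Gamma_n$ and $\nu$ as in Lemma 2.2. Let $\#C\le2^x$, and let $W$ be the set of points $t$ in the support of $\nu$ with $r_\nu(t,2x)>2\rho(t,C)$. Split $W$ into sets $W_c$ according to a nearest point $c\in C$. If $t\in W_c$ is farthest from $c$, then $W_c\subset B(t,2\rho(t,C))$, so $\nu(W_c)<2^{-2x}$. Thus $\nu(W)\le2^{-x}$, and
$$\int r_\nu(t,2x)\,d\nu(t)\le2e_\nu(x)+2^{-x}.$$
Since $\psi_n'(2x)\le\psi_n'(x)$ and $\int2^{-x}d\psi_n\le2\psi_n(1)$, we obtain from (2.2)
$$\theta<\int I_n(\nu,t)\,d\nu(t)\le2\int(2e_\nu(x)+2^{-x})\,d\psi_n(x)\le4Q_n+4\psi_n(1)\le12Q_n.\qquad□$$

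### (b) Three Known Theorems

**2.4. Theorem** (Talagrand 1987; 2021, Theorem 2.10.1). *Let $G$ be a centered, separable, sample bounded Gaussian process on a set $V$, with $L_2$-distance $d$. There are increasing partitions $\mathscr B_k$ of $V$, with $\mathscr B_0=\{V\}$ and $\#\mathscr B_k\le2^{2^k}$, such that*
$$\sup_v\sum_{k\ge0}2^{k/2}\operatorname{diam}_dB_k(v)\le K\,E\sup_VG,$$
*where $B_k(v)$ is the cell containing $v$. Moreover $(V,d)$ carries a majorizing measure with countable support.*

**2.5. Theorem** (Mendel and Naor 2013, Theorem 1.1). *There is a universal $K_0$ with the following property. For every probability measure $\nu$ on a finite metric space $(F,\rho)$ there are a subset $T_0\subset F$, an ultrametric $\tau$ on $T_0$ with $\rho\le\tau\le K_0\rho$, and a probability measure $\lambda$ on $T_0$ such that $\lambda(B(t,r))\le\nu(B(t,K_0r))^{1/2}$ for all $t\in F$ and $r\ge0$.*

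**2.6. Theorem** (Ledoux and Talagrand 1988). *Let $X$ be a centered random variable in a separable Banach space. Then $X\in\mathrm{BLIL}$ if and only if $E(\|X\|^2/\mathrm{LL}\|X\|)<\infty$, $Ef(X)^2<\infty$ for every continuous linear functional $f$, and $S_n/\sqrt{n\,\mathrm{LL}n}$ is bounded in probability. If in addition $\{f(X)^2:\|f\|\le1\}$ is uniformly integrable and $S_n/\sqrt{n\,\mathrm{LL}n}\to0$ in probability, then $X\in\mathrm{CLIL}$.*

### (c) Two Inequalities

The first is a convenient form of Bennett's (1962) inequality.

**2.7. Lemma.** *Let $\xi_i$ be i.i.d. and centered, with $|\xi_i|\le\beta$ and $E\xi_i^2\le s^2$. For $A,z>0$,*
$$\Pr\Big\{\Big|\sum_{i\le n}\xi_i\Big|>2e^{A/2}s\sqrt{nz}+\beta z/A\Big\}\le2e^{-z}.$$

*Proof.* Assume $s,\beta>0$. For $0<\theta\le A/\beta$, the bound $e^x\le1+x+x^2e^{|x|}/2$ gives $Ee^{\pm\theta\xi_1}\le\exp(e^A\theta^2s^2/2)$. So $|\sum\xi_i|$ exceeds $z/\theta+ne^A\theta s^2/2$ with probability at most $2e^{-z}$. Take $\theta=\min\{A/\beta,\ s^{-1}\sqrt{z/(ne^A)}\}$. □

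Next let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$, with empirical distribution function $F_n$, and let $y\ge1$. By Daniels (1945), with probability at least $1-1/y$ we have $F_n(u)\le yu$ for all $u$. On this event, integration over level sets gives
$$\sum_{i\le n}\varphi(U_i)\le ny\int_0^1\varphi(u)\,du\quad\text{for all nonincreasing }\varphi\ge0.\tag{2.3}$$

## 3. The Basic Inequality

**3.1. Theorem.** *Assume $EM<\infty$. Let $X\in\mathscr L(T,M)$, let $V\subset T\times T$ be closed and nonempty, and put $\sigma=E\sup_{(s,t)\in V}|G_X(s)-G_X(t)|$. For all integers $n,A\ge1$ and all $y\ge1$,*
$$\Pr\Big\{\sup_{(s,t)\in V}|S_n(s)-S_n(t)|>Ky\sqrt n\,\big(e^A\sigma+A^{-1/2}\Gamma_{An}\big)\Big\}\le3/y.\tag{3.1}$$

*Proof.* On an enlarged probability space there is a uniform variable $U$ with $\operatorname{Lip}X\le M^*(U)$ a.s. We take independent copies $(X_i,U_i)$ of $(X,U)$. Write
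$$N=An,\quad \psi=\psi_N,\quad \Gamma=\Gamma_N,\quad u_k=2^k/N,\quad \alpha_k=\psi(2^k)-\psi(2^{k-1}).$$
By concavity,
$$2^{k-1}N^{-1/2}M^*(u_k)\le\alpha_k\le2^k\psi(1),\qquad\alpha_{k+1}\le2\alpha_k.\tag{3.2}$$

*The partitions.* Choose $\mu$ with $\sup_tI_N(\mu,t)\le2\Gamma$, so that $\sum_{k\ge0}\alpha_kr_\mu(t,2^k)\le2\Gamma$ for all $t$. Let $C_k$ be given by Lemma 2.1 with $x=2^k$. Classify the points $t$ by a nearest point of $C_k$ and by the largest $j\in\{0,\dots,2k\}$ with $\rho(t,C_k)\le2^{-j}$. This gives a partition $\mathscr P_k$ of $T$ into at most $(2k+1)2^{2^k}$ cells, with
$$\operatorname{diam}P_k(t)\le8r_\mu(t,2^k)+2\cdot4^{-k}.$$
By (3.2) and (2.2), $\sum_k\alpha_k\operatorname{diam}P_k(t)\le24\Gamma$.

For $v=(s,t)\in V$ put $Y(v)=X(s)-X(t)$. Give $V$ the distances
$$\bar\rho(v,v')=\rho(s,s')+\rho(t,t'),\qquad d(v,v')=\|Y(v)-Y(v')\|_{L_2}.$$
Let $\mathscr B_k$ be given by Theorem 2.4 for the process $G_X(s)-G_X(t)$. Put $\mathscr A_0=\{V\}$. For $k\ge1$ let $\mathscr A_k$ be the partition of $V$ generated by $\mathscr B_l$ and $\mathscr P_l\times\mathscr P_l$, $l\le k$. Then $\ln\#\mathscr A_k\le K2^k$. If $\Delta_k(v)$ and $\delta_k(v)$ are the $\bar\rho$- and $d$-diameters of the cell of $\mathscr A_k$ containing $v$, then
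$$\sum_{k\ge0}\alpha_k\Delta_k(v)\le K\Gamma,\qquad\sum_{k\ge0}2^{k/2}\delta_k(v)\le K\sigma.\tag{3.3}$$

*The decomposition.* Fix a point in each cell of $\mathscr A_k$ and let $\pi_kv$ be the point in the cell of $v$. Let $\kappa(u)$ be the largest $k\ge1$ with $u_k<u$, or $0$ if there is none. Put
$$Z_k(v)=\big(Y(\pi_kv)-Y(\pi_{k-1}v)\big)1_{\{U>u_k\}},\qquad R(v)=Y(v)-Y(\pi_{\kappa(U)}v).$$
Only finitely many $Z_k$ are nonzero. Since $Y$ is centered,
$$Y(v)=Y(\pi_0v)+\big(R(v)-ER(v)\big)+\sum_{k\ge1}\big(Z_k(v)-EZ_k(v)\big).$$
Let I, II and III be the suprema over $V$ of the absolute values of the three terms, after summing over the sample and dividing by $\sqrt n$.

*Estimation of* I. The point $\pi_0v$ is fixed and $EY(\pi_0v)^2\le\pi\sigma^2/2$. By Chebyshev's inequality, $\mathrm I\le2y\sigma$ outside an event of probability $1/y$.

*Estimation of* II. We have $|R(v)|\le\varphi_v(U)$, where $\varphi_v(u)=M^*(u)\Delta_{\kappa(u)}(v)$ is nonincreasing in $u$. By (2.2), (3.2) and (3.3),
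$$\sqrt N\int_0^1\varphi_v=\psi(2)\Delta_0(v)+\sum_{k\ge1}\alpha_{k+1}\Delta_k(v)\le K\Gamma .$$
Hence (2.3) gives $\mathrm{II}\le K(y+1)A^{-1/2}\Gamma$ outside an event of probability $1/y$.

*Estimation of* III. The variable $Z_k(v)$ depends on $v$ only through its cell in $\mathscr A_k$. It satisfies $EZ_k(v)^2\le\delta_{k-1}(v)^2$ and $|Z_k(v)|\le\beta_k(v):=M^*(u_k)\Delta_{k-1}(v)$. By (3.2),
$$2^kn^{-1/2}\beta_k(v)\le4A^{1/2}\alpha_{k-1}\Delta_{k-1}(v).$$
Apply Lemma 2.7 to each cell of each $\mathscr A_k$, with $z=K'y2^k$. For a large universal $K'$ the exceptional probabilities sum to at most $1/y$. Outside the exceptional events, (3.3) gives
$$\mathrm{III}\le Ky\sup_v\sum_{k\ge1}\Big(e^{A/2}2^{k/2}\delta_{k-1}(v)+\frac{2^k\beta_k(v)}{A\sqrt n}\Big)\le Ky\big(e^{A/2}\sigma+A^{-1/2}\Gamma\big).$$
The three estimates prove (3.1). □

## 4. The Basic Construction

In this section $\Lambda\ge2$ is a power of 2, $b=\Lambda^4$ and $m=\log(2b)$. The alphabet is $\mathbb Z_b=\{0,\dots,b-1\}$.

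**4.1. Definition.** An *$(N,\Lambda)$-array* is a family of functions $g_{ij}\ge0$ on $T$, $1\le i\le N$, $j\in\mathbb Z_b$, with the following properties.

(A1) $\operatorname{Lip}g_{ij}\le a_i:=N^{-1/2}M^*(i/N)$.

(A2) For each $t$ there are numbers $1/\Lambda\ge h_1\ge\dots\ge h_N\ge0$ with $\sum_ih_i=\Lambda$ and $\sum_jg_{ij}(t)\le h_i$ for all $i$.

(A3) For each word $w\in\mathbb Z_b^N$ there is $t_w\in T$ with $\sum_ig_{i,w_i}(t_w)\ge\Lambda$.

Together, (A2) and (A3) force
$$\sum_ig_{i,w_i}(t_w)=\Lambda,\qquad g_{ij}(t_w)=0\quad\text{for }j\ne w_i.\tag{4.1}$$

**4.2. Lemma.** *There is a universal $K_1$ such that, if $\|M\|_{2,\infty}\le1$ and $\Gamma_n\ge K_1\Lambda\sqrt m$, then an $(N,\Lambda)$-array exists with $N=\lceil n/m\rceil$.*

*Proof.* We have $\psi_n(x)\le2\sqrt{x\wedge n}$ and $a_i\le i^{-1/2}$. In particular $\Gamma_n\le2\sqrt n$. So for $K_1\geq2$ we have $n\ge m$ and $N\le2n/m$. Since $i/N\le im/n$,
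$$\psi_n((i+1)m)-\psi_n(im)\le mn^{-1/2}M^*(i/N)\le\sqrt{2m}\,a_i,\qquad1\le i\le N.\tag{4.2}$$

*Step 1: the heights.* Take $\nu$ from Lemma 2.2 with $\theta=\Gamma_n/2$, and apply Theorem 2.5 on its support to obtain $(T_0,\tau,\lambda)$. For $t\in T_0$ let
$$r_i(t)=\min\{r\ge0:\lambda(B_\tau(t,r))\ge2^{-im}\}\le K_0 .$$
Since $B_\tau(t,r)\subset B(t,r)$ and $\psi_n(x/2)\ge\psi_n(x)/2$,
$$\int_0^\infty\psi_n\Big(\log\frac1{\lambda(B_\tau(t,r))}\Big)dr\ge\frac{I_n(\nu,t)}{2K_0}\ge\frac{\Gamma_n}{4K_0}.$$
Write the left side in the second form of (2.1) and split it at the multiples of $m$. By (4.2) it is at most $2K_0\sqrt m+\sqrt{2m}\sum_{i\le N}a_ir_i(t)$. Thus, if $K_1$ is large enough, the numbers $c_i(t)=a_ir_i(t)/(2K_0)$ satisfy
$$\sum_{i\le N}c_i(t)\ge2\Lambda\quad\text{for all }t\in T_0 .$$
They are nonincreasing in $i$ and bounded by $i^{-1/2}/2$. Therefore
$$\sum_i(c_i(t)-1/\Lambda)_+\le\sum_{i\le\Lambda^2}i^{-1/2}/2\le\Lambda,$$
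and so $\sum_i\min(c_i(t),1/\Lambda)\ge\Lambda$. Define recursively
$$h_i(t)=\min\Big\{c_i(t),\ 1/\Lambda,\ \Lambda-\sum_{k<i}h_k(t)\Big\}.$$
These numbers are nonnegative, nonincreasing in $i$, and have sum $\Lambda$. Moreover $h_i(t)$ depends only on $r_1(t),\dots,r_i(t)$.

*Step 2: the words.* As $\tau$ is an ultrametric, $T_0$ can be ordered so that every $\tau$-ball consists of consecutive points. In this order, split $[0,1)$ into intervals of lengths $\lambda\{t\}$. For $w\in\mathbb Z_b^N$ put
$$x_w=\sum_{i\le N}2w_i(2b)^{-i},$$
and let $t_w$ be the point whose interval contains $x_w$. Only even digits occur. Hence, if $w$ and $w'$ differ in one of their first $i$ letters, then $|x_w-x_{w'}|>(2b)^{-i}=2^{-im}$. We claim that
$$\tau(t_w,t_{w'})<r_i(t_w)\quad\Longrightarrow\quad w_i=w_i'\ \text{ and }\ h_i(t_w)=h_i(t_{w'}).\tag{4.3}$$
Put $r=\tau(t_w,t_{w'})$. The ball $B_\tau(t_w,r)$ corresponds to an interval of length less than $2^{-im}$ that contains $x_w$ and $x_{w'}$. So $w_i=w'_i$. The $\tau$-balls about $t_w$ and $t_{w'}$ coincide for radii at least $r$, and have mass less than $2^{-im}$ for radii at most $r$. So $r_k(t_w)=r_k(t_{w'})$ for $k\le i$, which proves (4.3).

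*Step 3: the functions.* For $t\in T$ set
$$g_{ij}(t)=\max_{w:\,w_i=j}\big(h_i(t_w)-a_i\rho(t,t_w)\big)_+ .$$
Properties (A1) and (A3) are immediate. Given $t$, let $w'$ minimize $\rho(t,t_{w'})$. If $h_i(t_w)>a_i\rho(t,t_w)$, then $\rho(t,t_w)<r_i(t_w)/(2K_0)$, and so
$$\tau(t_w,t_{w'})\le K_0\,\rho(t_w,t_{w'})\le2K_0\,\rho(t,t_w)<r_i(t_w).$$
By (4.3), $g_{ij}(t)=0$ for $j\ne w_i'$, and $g_{i,w_i'}(t)\le h_i(t_{w'})$. This is (A2). □

**4.3. Lemma.** *If $M\notin L_{2,\infty}$, then for every $\Lambda$ there is an $(N,\Lambda)$-array for some $N$.*

*Proof.* Put $p=\Lambda^2$. Since $T$ is infinite, there are $\delta>0$ and points $s_w$, $w\in\mathbb Z_b^p$, at mutual distances greater than $2\delta$. Let $g_{ij}=0$ for $i>p$, and
$$g_{ij}(t)=\Lambda^{-1}\max_{w:\,w_i=j}(1-\rho(t,s_w)/\delta)_+\quad\text{for }i\le p.$$
For any $N\geq p$, (A2) and (A3) hold. For $0<u<1$ and $N=\lceil p/u\rceil$ we have $a_p\ge\sqrt{u/(2p)}\,M^*(u)$. This exceeds $1/(\Lambda\delta)$ for a suitable $u$, which gives (A1). □

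**4.4. Proposition.** *For each $l\ge1$ let $\{g^l_{ij}\}$ be an $(N_l,\Lambda_l)$-array, and put $n_l=2^lN_l$. There is a symmetric $X\in\mathscr L(T,M)$ with $E\|X\|^2\le2$ such that*
$$\Pr\big\{\|S_{n_l}\|\ge\tfrac1{10}2^{-l/2}\Lambda_l\sqrt{n_l}\big\}\ge\tfrac1{10}\quad\text{for all }l.\tag{4.4}$$

*Proof.* Let $\mathbf l$, $U$ and $\varepsilon$ be independent, with $\Pr\{\mathbf l=l\}=2^{-l}$, $U$ uniform on $(0,1)$ and $\varepsilon$ a random sign. Put $\mathbf i=\lceil N_{\mathbf l}U\rceil$. Given these variables, let $\mathbf j$ be uniform on the alphabet of the array with index $\mathbf l$. Define
$$X=\varepsilon\sqrt{N_{\mathbf l}}\;g^{\mathbf l}_{\mathbf i\mathbf j}.$$
By (A1), $\operatorname{Lip}X\le M^*(U)$, and $M^*(U)$ has the law of $M$. Below we drop the index $l$ from the arrays and their parameters. By (A2), $\|g_{ij}\|\le\min(1/\Lambda,\Lambda/i)$, so
$$E(\|X\|^2\mid\mathbf l=l)\le\sum_i\min(1/\Lambda,\Lambda/i)^2\le2 .$$

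*$X$ is pregaussian.* Given $\mathbf l=l$, $X$ has the covariance of $G_l=b^{-1/2}\sum_{i,j}\gamma_{ij}g_{ij}$, where the $\gamma_{ij}$ are i.i.d. $N(0,1)$. Put $\xi_i=\max_j|\gamma_{ij}|$, so that $E\xi_i^4\le3b$. By (A2) and summation by parts,
$$|G_l(t)|\le b^{-1/2}\sum_ih_i\xi_i\le b^{-1/2}\Lambda\max_{k\le N}\frac{\xi_1+\dots+\xi_k}{k}.$$
The averages form a reverse martingale. Doob's $L_2$ inequality therefore gives
$$E\|G_l\|\le2b^{-1/2}\Lambda(3b)^{1/4}\le3 .$$
With the $G_l$ independent, $\sum_l2^{-l/2}G_l$ converges a.s. in $C(T)$ and has the covariance of $X$.

*The sums.* Fix $l$ and take $n_l$ observations. Say that an observation falls in slot $i$ if $(\mathbf l,\mathbf i)=(l,i)$, an event of probability $1/n_l$. Call the first observation in an occupied slot its *leader*. Let $\chi_i=1$ if slot $i$ has a leader with sign $+1$, and $\chi_i=0$ otherwise. All $\chi_i$ have the same mean, which is at least $(1-e^{-1})/2>0.3$.

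Define a random word $w$ as follows. If the leader of slot $i$ has letter $j$, put $w_i=j$ when its sign is $+1$, and $w_i=j+1 \pmod b$ when its sign is $-1$. If the slot is empty, choose $w_i$ uniformly and independently. Conditionally on the values of $(\mathbf l,\mathbf i,\varepsilon)$ for all observations, $w$ is uniform on $\mathbb Z_b^N$. Hence $w$ is independent of $(\chi_i)$.

By (4.1), the leaders contribute $\sqrt N\,Z$ to $S_{n_l}(t_w)$, where
$$Z=\sum_i\chi_i\,g_{i,w_i}(t_w),\qquad0\le Z\le\Lambda,\qquad EZ\ge0.3\Lambda .$$
It follows that $\Pr\{Z\ge\Lambda/10\}\ge1/5$. Now condition on everything except the signs of the observations that are not leaders. This fixes $w$ and $Z$, and the contribution of those observations is symmetric. So $S_{n_l}(t_w)\ge\sqrt N\Lambda/10$ with probability at least $1/10$, which is (4.4). □

## 5. The Central Limit Theorem

**5.1. Theorem.** *Let $T$ be an infinite compact metric space and let $M\ge0$ be finite and not a.s. zero. The following are equivalent:*

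(i) *every $X\in\mathscr L(T,M)$ satisfies the CLT in $C(T)$;*

(ii) *$\sup_nQ_n(\nu)<\infty$ for every probability measure $\nu$ on $T$;*

(iii) *$\sup_n\Gamma_n<\infty$.*

*These conditions imply $M\in L_{2,\infty}$. When they fail, there is a symmetric $X\in\mathscr L(T,M)$ with $E\|X\|^2<\infty$ for which $S_n/\sqrt n$ is not bounded in probability.*

*Proof.* Suppose first that $M\notin L_{2,\infty}$. Then $\psi_n(1)\ge n^{-1/2}M^*(1/n)$ is unbounded, so (ii) and (iii) fail by (2.2). Lemma 4.3 and Proposition 4.4, with $\Lambda_l=2^l$, give the required counterexample to (i). From now on we may assume, after scaling, that $\|M\|_{2,\infty}\le1$.

By Lemma 2.3, (iii) implies (ii). If (iii) fails, the same lemma provides $\nu_l$ with $\sup_nQ_n(\nu_l)\ge4^l$. The measure $\nu=\sum_{l\ge1}2^{-l}\nu_l$ has $e_\nu\ge2^{-l}e_{\nu_l}$ for all $l$, so it violates (ii). Furthermore, Lemma 4.2 then gives arrays with $\Lambda_l=2^l$, and Proposition 4.4 again gives the counterexample to (i).

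Finally assume (iii), and let $X\in\mathscr L(T,M)$ and $\eta\in(0,1)$. Apply Theorem 3.1 with $y=3/\eta$ and $V=\{(s,t):\rho(s,t)\le\delta\}$. First choose $A$ so that $KyA^{-1/2}\sup_n\Gamma_n\le\eta/2$. Since $G_X$ is continuous and $E\|G_X\|<\infty$, we can then choose $\delta$ so that $Kye^A\sigma\le\eta/2$. Thus
$$\sup_n\Pr\Big\{\sup_{\rho(s,t)\le\delta}|S_n(s)-S_n(t)|>\eta\sqrt n\Big\}\le\eta .$$
The finite dimensional distributions converge, so (i) follows. □

**5.2. Corollary.** *Let $1\le q\le\infty$ and $1/q+1/q'=1$. Every pregaussian $X$ with $\operatorname{Lip}X\in L_{2,q}$ satisfies the CLT if and only if $\|e_\nu\|_{2,q'}<\infty$ for every $\nu$.*

*Proof.* Hölder's inequality for the measure $du/u$ gives $Q_n(\nu)\le\|M\|_{2,q}\|e_\nu\|_{2,q'}$, which proves sufficiency.

Conversely, fix $\nu$ and consider the functionals $f\mapsto\sqrt n\int_0^1f(u)e_\nu(nu)\,du$ on $L_{2,q}(0,1)$. They are pointwise bounded, by Theorem 5.1 and the Hardy–Littlewood rearrangement inequality. By the Banach–Steinhaus theorem their norms are bounded. The associate space of $L_{2,q}$ is $L_{2,q'}$, up to equivalence of norms (Bennett and Sharpley 1988, Chap. 4). So these norms are equivalent to $\|e_\nu1_{(0,n)}\|_{2,q'}$. Let $n\to\infty$. □

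**5.3. Corollary.** (a) *Every pregaussian $X$ with $\operatorname{Lip}X\in L_{2,\infty}$ satisfies the CLT if and only if $T$ carries a majorizing measure.*

(b) *If $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon<\infty$, every pregaussian $X$ with $\operatorname{Lip}X\in L_2$ satisfies the CLT. The converse holds when the isometries of $T$ act transitively.*

(c) *Fix a nonzero $M\in L_{2,1}$, for instance a positive constant. Every $X\in\mathscr L(T,M)$ satisfies the CLT if and only if $H(\varepsilon)=O(\varepsilon^{-2})$.*

*Proof.* (a) Sufficiency follows from $\psi_n(x)\le2\|M\|_{2,\infty}\sqrt x$. For necessity take $M^*(u)=u^{-1/2}$ on $(0,1)$, so that $\psi_n(x)=2\sqrt{x\wedge n}$ increases with $n$. By Theorem 5.1 there are $c<\infty$ and measures $\mu_n$ with $\sup_tI_n(\mu_n,t)\le c$. Along a subsequence $\mu_n\to\mu$ weakly, and then $\mu(B)\ge\limsup\mu_n(B)$ for closed balls $B$. Fatou's lemma gives $I_k(\mu,t)\le c$ for all $k$ and $t$. Letting $k\to\infty$ shows that $\mu$ is majorizing.

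(b) Put $e(x)=\inf\{\varepsilon:H(\varepsilon)\le x\}$. Then $e_\nu\le e$ and $\int_0^\infty e^2=2\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon$, so Corollary 5.2 applies. In the transitive case let $\nu$ be an invariant probability measure. A packing argument shows that each $\varepsilon$-ball has mass at most $2^{-H(2\varepsilon)}$. Thus $e_\nu(x)\ge\varepsilon/2$ whenever $H(2\varepsilon)\ge x+1$. Hence $e_\nu(x)\ge e(x+1)/4$, and the converse follows.

(c) If $H(\varepsilon)=O(\varepsilon^{-2})$, then $e(x)=O(x^{-1/2})$, so $Q_n\le\|M\|_{2,1}\|e\|_{2,\infty}<\infty$. Conversely, suppose $T$ has $2^{k+1}$ points at mutual distances greater than $2\varepsilon$, where $k\ge1$. Their uniform measure has $e_\nu(k)\ge\varepsilon/2$, so
$$Q_k\ge\tfrac12\varepsilon\sqrt k\,EM.\tag{5.1}$$
Boundedness of $Q_k$ forces $k=O(\varepsilon^{-2})$. □

**5.4. Remarks.** (1) If $\rho$ is dominated by the distance of a sample bounded Gaussian process, then $T$ carries a majorizing measure by Theorem 2.4. So Corollary 5.3(a) removes the continuity requirement from Corollary 4.5 of AGOZ. The gain is strict. For instance, the subset of $c_0$ consisting of $0$ and the unit vectors divided by $\sqrt{\mathrm Lk}$ carries a majorizing measure. But $\varepsilon^2H(\varepsilon)\not\to0$ for this set, which by Sudakov's minoration excludes a dominating process with bounded, uniformly continuous paths.

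(2) Theorem 4.4″ of AGOZ replaces the Lipschitz condition by the weaker local condition
$$\Big\|\sup_{s\in B(t,r)}|X(s)-X(t)|\Big\|_{2,\infty}\le Cr\quad\text{for all }t,r.\tag{5.2}$$
Our counterexamples satisfy (5.2) when $M\in L_{2,\infty}$, and they have $E\|X\|^2<\infty$. So that theorem cannot be extended to any compact space without a majorizing measure. The positive part of Corollary 5.3(a), however, does not extend to (5.2); see Example 5.7.

**5.5. Example.** Let $T=[0,1]$ and $\rho(s,t)=\omega(|s-t|)$, where $\omega$ is concave, increasing, and of order $(\mathrm L(1/h))^{-1/2}(\mathrm{LL}(1/h))^{-\alpha}$ as $h\to0$. For large $x$, every $\nu$ has $e_\nu(x)\le\omega(2^{1-x})$, and Lebesgue measure has $e_\nu(x)\ge\omega(2^{-x-2})/2$. Both bounds are of order $x^{-1/2}(\mathrm Lx)^{-\alpha}$.

Hence, for $1<q\le\infty$, all pregaussian $X$ with $\operatorname{Lip}X\in L_{2,q}$ satisfy the CLT exactly when $\alpha>1-1/q$. For $q=1$ the condition is $\alpha\ge0$. The theorems of Jain and Marcus, Heinkel, and AGOZ all require $\alpha>1$.

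**5.6. Example.** Let $\mathscr F$ be a class of bounded measurable functions whose entropy in the supremum norm is $O(\varepsilon^{-2})$. Then, for every $P$, the class is $P$-Donsker if and only if it is $P$-pregaussian. To see this, apply Corollary 5.3(c) to the uniform closure of $\mathscr F$ and to $X(f)=f(\xi)-Pf$, where $\xi$ has law $P$; here $\operatorname{Lip}X\le2$. By Kolmogorov and Tikhomirov (1961), this covers the unit ball of the critical Hölder space $C^{d/2}([0,1]^d)$, whose entropy integral diverges.

**5.7. Example.** We construct a space with a majorizing measure and a bounded pregaussian $X$ that satisfies (5.2) but not the CLT.

Let $T$ be the disjoint union of a point $o$ and the cubes $T_l=[0,1]^{4^l}$, $l\ge1$. On $T_l$ put $\rho(s,t)=2^{-l}\|s-t\|_\infty^{1/2}$. Let each point of $T_l$ be at distance $2^{-l}$ from $o$ and from each point of $T_k$, $k>l$. Give $o$ mass $1/2$, and give $T_l$ Lebesgue measure with total mass $2^{-l-1}$. A ball of radius $r$ centered in $T_l$ has mass at least $2^{-l-1}(4^lr^2)^{4^l}$ if $r<2^{-l}$, and at least $1/2$ otherwise. So this measure is majorizing.

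Let $\phi_l(x)=(1-|x|/\eta_l)_+$ with $0<\eta_l<1/4$. Choose $l$ with probability $2^{-l}$. Then choose independently $i$ uniform on $\{1,\dots,4^l\}$, $\zeta$ uniform on $[0,1]$, and a sign $\varepsilon$. Put $X(t)=\varepsilon2^{-l/2}\phi_l(\zeta-t_i)$ on $T_l$, and $X=0$ elsewhere.

For $|x'-x|\le\delta$ we have
$$|\phi_l(\zeta-x')-\phi_l(\zeta-x)|\le\min(1,\delta/\eta_l)\,1_{\{|\zeta-x|\le\delta+\eta_l\}},$$
and the right side has mean square at most $4\delta$. With $\delta=4^lr^2$, this bounds the mean square of the supremum in (5.2) by $4r^2$ when $t\in T_l$ and $r<2^{-l}$. For all other balls it is at most $\sum_{2^{-k}\le r}4^{-k}\le2r^2$. So (5.2) holds, even in $L_2$.

On $T_l$ the associated Gaussian process is $4^{-l}\sum_i\int_0^1\phi_l(z-t_i)\,dW_{li}(z)$, with independent Brownian motions $W_{li}$. Each integral is an average of Brownian increments over intervals of length at most $2\eta_l$. For small $\eta_l$ the expected supremum on $T_l$ is therefore at most $2^{-l}$, and $X$ is pregaussian.

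Finally take $n=8^l$, so that each slot $(l,i)$ has probability $1/n$. Argue as in Proposition 4.4, taking $t_i=\zeta$ for a leader with sign $+1$, and $|t_i-\zeta|\ge\eta_l$ for a leader with sign $-1$. With probability at least $1/10$,
$$\sup_{T_l}S_n\ge2^{-l/2}4^l/10=\sqrt n/10 .$$
Since $S_n(o)=0$ and $T_l$ shrinks to $o$, the sequence $S_n/\sqrt n$ is not tight.

## 6. The Law of the Iterated Logarithm

**6.1. Theorem.** *Let $T$ be an infinite compact metric space and let $M\in L_{2,\infty}$ be nonnegative and not a.s. zero. The following are equivalent:*

(i) *every $X\in\mathscr L(T,M)$ with $E(\|X\|^2/\mathrm{LL}\|X\|)<\infty$ satisfies the BLIL;*

(ii) *$Q_n=O(\sqrt{\mathrm{LL}n\,\mathrm{LLL}n})$.*

*If* (ii) *holds with $o$ in place of $O$, every such $X$ satisfies the CLIL.*

*Proof.* By Lemma 2.3 we may replace $Q_n$ by $\Gamma_n$. Assume (ii) and let $X$ be as in (i). Apply Theorem 3.1 with $V=T\times\{t_0\}$ and $A=\lceil\mathrm{LLL}n/4\rceil$. Then
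$$e^A\le K(\mathrm{LL}n)^{1/4},\qquad A^{-1/2}\Gamma_{An}=O(\sqrt{\mathrm{LL}n}).$$
Since $S_n(t_0)/\sqrt n$ is bounded in probability, so is $S_n/\sqrt{n\,\mathrm{LL}n}$. Under the $o$-condition the latter tends to $0$ in probability.

Because $X$ is pregaussian, $t\mapsto X(t)$ is continuous into $L_2$. The closed absolutely convex hull of $\{X(t)\}$ in $L_2$ is therefore compact. Any $f$ in the unit ball of $C(T)'$ is a weak-$*$ limit of a sequence of absolutely convex combinations of point masses, so $f(X)$ lies in this hull. Hence the variables $f(X)^2$ are uniformly integrable. Theorem 2.6 now gives both positive assertions.

Suppose (ii) fails, and scale so that $\|M\|_{2,\infty}\le1$. Fix $l$. For $n\ge2^l$ let $\Lambda$ be the power of 2 with
$$2^l\sqrt{\mathrm{LL}n}\le\Lambda<2^{l+1}\sqrt{\mathrm{LL}n}.$$
With $m=\log(2\Lambda^4)$ we have $\Lambda\sqrt m\le C_l\sqrt{\mathrm{LL}n\,\mathrm{LLL}n}$, where $C_l$ does not depend on $n$. So the hypothesis of Lemma 4.2 holds for some $n\ge2^l$. This yields an $(N_l,\Lambda_l)$-array with $N_l\le n$.

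Let $X$ be given by Proposition 4.4 for these arrays. For each $l$ we have $n_l\le n^2$, hence $\mathrm{LL}n_l\le2\,\mathrm{LL}n$. By (4.4),
$$\Pr\big\{\|S_{n_l}\|\ge\tfrac1{15}2^{l/2}\sqrt{n_l\,\mathrm{LL}n_l}\big\}\ge\tfrac1{10}\quad\text{for all }l.$$
Thus $X\notin\mathrm{BLIL}$, although $E\|X\|^2<\infty$. □

**6.2. Corollary.** *Fix a nonzero $M\in L_{2,1}$. Every $X\in\mathscr L(T,M)$ satisfies the BLIL if and only if*
$$H(\varepsilon)=O\big(\varepsilon^{-2}\,\mathrm{LL}(1/\varepsilon)\,\mathrm{LLL}(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0.$$

*Proof.* Here $E\|X\|^2<\infty$ automatically. The entropy bound gives $e_\nu(x)\le C\sqrt{\mathrm{LL}x\,\mathrm{LLL}x/x}$ for all $x>0$ and all $\nu$. Therefore $Q_n\le C\|M\|_{2,1}\sqrt{\mathrm{LL}n\,\mathrm{LLL}n}$. Conversely, condition (ii) of Theorem 6.1 and (5.1) give $\varepsilon^2k=O(\mathrm{LL}k\,\mathrm{LLL}k)$, which is the entropy bound. □

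**6.3. Remark.** Theorem 5.2 of AGOZ extends Ledoux's (1982) LIL for Lipschitz processes. By Lemma 2.7 of AGOZ and the bound $x\wedge n\le K\,\mathrm{LL}n\cdot x/\mathrm{LL}x$, its condition on $\rho$ implies $Q_n=O(\sqrt{\mathrm{LL}n})$. Proposition 5.4 there shows that condition to be sharp for a sequence of Rademacher coordinates, which is not pregaussian. Theorem 6.1 says that for pregaussian processes one can go beyond this rate by exactly the factor $\sqrt{\mathrm{LLL}n}$.

The LILs of AGOZ, and the related results of Ledoux and Talagrand (1989), also cover processes that are not pregaussian, so Theorem 6.1 does not contain them. We have not determined whether the $o$-condition is necessary for the compact LIL.
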